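# The Perturbed Leader Is Nearly Feasible: Projection-free Online Learning with Discrete Actions and Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Perturbed-Leader (FTPL) turns one call to a linear optimization oracle into a discrete action, such as a spanning tree or a ranking. Under adversarial constraints, its known guarantee lets slack in one round cancel a violation in another. We ask how large the violation in an individual round is.

The answer is governed by the stability $\Lambda$ of the decision set, which is the Lipschitz constant of the mean FTPL action. We prove that on every compact set, the Gaussian perturbed leader is dominated in convex order by its mean plus $\frac\pi2\Lambda$ times a standard Gaussian vector. The constant $\frac\pi2$ is sharp, and on no set is a scale below $\Lambda$ possible. For matroid bases and for projection matrices of any fixed rank, we bound $\Lambda$ by an absolute constant.

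This yields a policy that makes one oracle call per round and plays the oracle's answer. For affine costs and constraints, it has $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ signed violation. The expected number of rounds in which its violation exceeds $O(\Lambda\sqrt{\log T})$ is bounded independently of $T$. We show that this threshold has the optimal order, and that the policy's long-run hard violation per round has the optimal constant.

## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner commits to an action $x_t$ from a decision set $\mathcal X$. It is then shown a cost $f_t$ and a constraint $g_t(x)\le 0$. After $T$ rounds it is compared with a fixed benchmark $x^\star$ that meets every constraint. The usual metrics are the regret, the hard cumulative constraint violation (CCV), and the signed violation (SCV):

$$
\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad
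\mathrm{CCV}_T=\sum_{t=1}^T g_t(x_t)^+,\qquad
\mathrm{SCV}_T=\Big(\sum_{t=1}^T g_t(x_t)\Big)^+ .
$$

Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV using projections. Sarkar et al. (2026) gave two policies that replace the projection by one linear optimization. The first runs Online Conditional Gradient (OCG) on a convex set and has $\tilde O(T^{3/4})$ regret and CCV. The second is meant for non-convex sets, such as the spanning trees of a graph. It runs Gaussian FTPL and plays the oracle's answer directly, but its $O(T^{3/4})$ guarantee covers only the regret and the *signed* violation.

Sampling a discrete action from a fractional iterate does not by itself recover the hard guarantee. The centre of $\{0,1\}^d$ satisfies the constraint $d^{-1/2}\sum_i(x_i-\frac12)\le0$, and it is the average of the all-zero and all-one vectors. A sample from this decomposition violates the constraint by half the diameter in half of the rounds. This leads to our question.

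> *Is the point that the perturbed leader actually plays nearly feasible, or is only its average?*

We show that the quantity that controls the regret of FTPL also controls the fluctuation of a single action. Appendix A compares our results with earlier work and credits the ideas that we borrow.

### 1.1 Our contributions

1. **A sharp comparison theorem (Theorem 2.2).** For every convex loss, playing the perturbed leader is at least as good as playing its mean with added Gaussian noise of scale $\frac\pi2\Lambda$. This holds on every compact set and in every dimension.

2. **A round-by-round guarantee (Theorem 3.3).** Let $w$ be the Gaussian width of $\mathcal X$. With one oracle call per round, our policy violates the constraint by more than $O(\Lambda\sqrt{\log T})$ in at most $w/\Lambda$ rounds in expectation. The same policy improves both $O(T^{3/4})$ FTPL bounds of Sarkar et al. (2026), to $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ SCV. No Slater condition is needed.

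3. **Stability of structured sets (Theorems 4.1 and 4.2).** We bound $\Lambda$ for polytopes in terms of their edges, which gives $\Lambda<1$ for every matroid. For rank-$r$ projection matrices we prove $\Lambda\le6$. In both cases the diameter can be arbitrarily large.

4. **Lower bounds (Theorems 5.1 and 5.2).** Against benchmarks in the convex hull, a learner that plays vertices and has sublinear regret must have linear CCV. Our rate of $\sqrt{\pi/8}\,\Lambda$ per round is exactly optimal on the cube. The order $\Lambda\sqrt{\log T}$ of the threshold is also optimal there. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it remains optimal for efficient learners when the benchmark is itself discrete.

## 2 Preliminaries: The Gaussian Perturbed Leader

Let $\mathcal X\subset\mathbb R^d$ be compact, with Euclidean diameter $D>0$ and convex hull $\mathcal K$. Let $h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$. The oracle returns a maximizer $x(\theta)\in\mathcal X$. For almost every $\theta$, this maximizer is unique and equals $\nabla h(\theta)$. Throughout, $Z$ is a standard Gaussian vector, $\zeta$ is a standard Gaussian scalar, and logarithms are natural.

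The function $\Psi(\theta)=\mathbb E\,h(\theta+Z)$ is smooth and convex. Its first two derivatives are

$$
m(\theta):=\nabla\Psi(\theta)=\mathbb E\,x(\theta+Z),\qquad
H(\theta):=\nabla^2\Psi(\theta)=\mathbb E\big[x(\theta+Z)Z^\top\big]. \tag{1}
$$

We define the *stability* and the *Gaussian width* of $\mathcal X$ by

$$
\Lambda(\mathcal X)=\sup_\theta\|H(\theta)\|_{\rm op},\qquad w(\mathcal X)=\Psi(0).
$$

**Lemma 2.1.** *If $a$ is a unit vector and $\langle a,x\rangle$ stays in an interval of length $\Delta$ for $x\in\mathcal X$, then $a^\top H(\theta)a\le\Delta/\sqrt{2\pi}$. Moreover,*

$$
\Lambda(\mathcal X)\le D/\sqrt{2\pi}\le w(\mathcal X),\qquad D^2\le 8\Lambda(\mathcal X)w(\mathcal X).
$$

### 2.1 Stability Implies Gaussian Domination

The following theorem is the basis of the paper.

**Theorem 2.2.** *Let $\sigma\ge\frac\pi2\Lambda(\mathcal X)$. For every $\theta\in\mathbb R^d$ and every convex $\phi:\mathbb R^d\to\mathbb R$,*

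$$
\mathbb E\,\phi\big(x(\theta+Z)\big)\le\mathbb E\,\phi\big(m(\theta)+\sigma Z\big). \tag{2}
$$

*Conversely, if (2) holds for some $\sigma\ge0$ and all $\theta$ and $\phi$, then $\sigma\ge\Lambda(\mathcal X)$. For $\mathcal X=\{-1,1\}$, it forces $\sigma\ge\frac\pi2\Lambda(\mathcal X)$.*

**Remark.** Taking $\phi$ exponential shows that $\langle a,x(\theta+Z)\rangle$ is sub-Gaussian with variance proxy $\sigma^2$, for every unit vector $a$. The usual Gaussian concentration inequality does not apply here, because the map $x(\cdot)$ is discontinuous.

### 2.2 Adaptive FTPL

We also use the standard regret bound for the mean actions (Abernethy et al., 2016). It holds pathwise, so the loss vectors may depend on the actions played.

**Lemma 2.3.** *Let $\nabla_1,\dots,\nabla_T\in\mathbb R^d$ and $0<\eta_1\le\dots\le\eta_T$. Put $\theta_t=-\sum_{s\le t}\nabla_s$ and $m_t=m(\theta_{t-1}/\eta_t)$. For every $u\in\mathcal K$,*

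$$
\sum_{t=1}^T\langle\nabla_t,m_t-u\rangle\le\eta_T\,w(\mathcal X)+\sum_{t=1}^T\frac{\Lambda(\mathcal X)\|\nabla_t\|^2}{2\eta_t}.
$$

The results of this section are proved in Appendix B.

## 3 Projection-free COCO with Discrete Actions

The learner must play points of $\mathcal X$, which it accesses through the oracle. It knows $T$ and two numbers $\Lambda\ge\Lambda(\mathcal X)$ and $w\ge\max\{w(\mathcal X),\Lambda\}$. We set

$$
\sigma=\tfrac\pi2\Lambda,\qquad R=\sqrt{\Lambda w},\qquad \bar\phi(x)=\mathbb E\,\phi(x+\sigma Z).
$$

One can always take $\Lambda=D$ and $w=D\sqrt d$, which gives $R=Dd^{1/4}$.

**Assumption 3.1 (Convexity and Lipschitzness).** The functions $f_t,g_t:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz, with measurable subgradient selections $\nabla f_t,\nabla g_t$. They may depend on earlier rounds, but they are fixed before the learner draws its randomness for round $t$.

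**Assumption 3.2 (Feasible Benchmark).** The benchmark is a deterministic point $x^\star\in\mathcal K$ with $\bar g_t(x^\star)\le0$ for all $t$. The regret is $\mathrm{Regret}_T=\sum_t\big(f_t(x_t)-\bar f_t(x^\star)\big)$.

For affine functions, $\bar f_t=f_t$ and $\bar g_t=g_t$. These are then the usual notions, so our setting contains the FTPL setting of Sarkar et al. (2026).

For general convex functions, the smoothing cannot be reduced. On $\{-1,1\}^d$ we may take $\sigma=\sqrt{\pi/2}$, by Theorem 4.1. For $f(x)=\|x\|_1/\sqrt d$, every action then costs exactly $\bar f(0)$.

### 3.1 Algorithm Design and Analysis

Let $\kappa=1$ if the costs are affine, and $\kappa=d$ otherwise. Define

$$
L=\log(120\kappa T),\qquad \epsilon=R/\sqrt T,\qquad \Gamma=\sigma\sqrt{\log T},\qquad \rho=\sigma\sqrt{2L}.
$$

The policy monitors the constraint at three levels $\gamma_j$, each with a slack $\epsilon_j$:

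$$
(\gamma_1,\epsilon_1)=(-\Gamma,\epsilon),\qquad(\gamma_2,\epsilon_2)=(0,\epsilon),\qquad(\gamma_3,\epsilon_3)=(2\rho,\rho).
$$

These control the SCV, the CCV and the large violations, respectively. At each level, the observed excess is compared with the excess that Gaussian noise would cause, namely $\beta(\tau)=\mathbb E(\sigma\zeta-\tau)^+$.

> **Algorithm 1: FTPL with hard constraints**
>
> **Parameters:** $V=2R\sqrt T$, $\ \alpha_j=\epsilon_j/(2R^2)$, $\ \beta_j=\beta(\gamma_j-\epsilon_j)$ for $j=1,2,3$.
>
> **Initialize:** $\theta_0=0$, $\ P_j(0)=1/3$, $\ S(0)=1$. Write $P(t)=\sum_jP_j(t)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $\eta_t=S(t-1)\sqrt{\Lambda T/w}$ and $\mu_{t,j}=V\alpha_jP_j(t-1)/S(t-1)$.
> 2. Draw a fresh standard Gaussian $Z_t$ and play $x_t=x(\theta_{t-1}+\eta_tZ_t)$.
> 3. Set $b_{t,j}=\mathbf 1\{g_t(x_t)>\gamma_j\}$ and $\lambda_t=\sum_j\mu_{t,j}b_{t,j}$.
> 4. Set $\nabla_t=\nabla f_t(x_t)+\lambda_t\nabla g_t(x_t)$ and $\theta_t=\theta_{t-1}-\nabla_t$.
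> 5. Set $v_{t,j}=(g_t(x_t)-\gamma_j)^+-\beta_j$ and $P_j(t)=P_j(t-1)(1+\alpha_jv_{t,j})$.
> 6. Set $S(t)=\max\{S(t-1),\sqrt{P(t)}\}$.

The policy uses only $g_t(x_t)$ and the two subgradients at $x_t$. It never computes its mean action.

**Theorem 3.3.** *Let $T\ge16$. Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{Regret}_T\le4R\sqrt T,\qquad
\mathbb E\,\mathrm{SCV}_T\le5LR\sqrt T,\qquad
\mathbb E\,\mathrm{CCV}_T\le\sqrt{\pi/8}\,\Lambda T+5LR\sqrt T,
$$

*and*

$$
\mathbb E\,\#\big\{t\le T:\ g_t(x_t)>7\Lambda\sqrt L\big\}\le w/\Lambda .
$$

**Remark.** Suppose that the benchmark has a margin, $\bar g_t(x^\star)\le-7\Lambda\sqrt L$. Run the policy on the constraints $g_t+7\Lambda\sqrt L$. Its action is then infeasible for $g_t$ in at most $w/\Lambda$ rounds in expectation, and $\mathbb E\,\mathrm{CCV}_T\le Dw/\Lambda$.

The rest of this section proves Theorem 3.3.

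**Parameter estimates.** By Lemma 2.1, $\Lambda\le w$ and $T\ge16$, we have

$$
D\le\sqrt8R,\qquad \sigma\le1.6R,\qquad \epsilon\le R/4,\qquad L\ge7.
$$

Jensen's inequality gives $g_t(x^\star)\le\bar g_t(x^\star)\le0$, so $g_t(x_t)\le D$. For $\tau\ge0$, we have $\beta(-\tau)=\tau+\beta(\tau)$ and $\beta(\tau)\le\frac{\sigma}{\sqrt{2\pi}}e^{-\tau^2/2\sigma^2}$. Therefore

$$
\Gamma\le\beta_1\le\Gamma+2\epsilon\le R\min\{\sqrt T,2\sqrt L\},\qquad
\beta_2\le\frac{\sigma}{\sqrt{2\pi}}+\epsilon\le R,\qquad
\beta_3\le\rho e^{-L}. \tag{3}
$$

Since $\alpha_1=\alpha_2=1/(2R\sqrt T)$ and $\alpha_3\rho=\sigma^2L/R^2$, it follows that $\alpha_j\beta_j\le\frac12$ for each $j$. Thus $\alpha_jv_{t,j}\ge-\frac12$, and every $P_j(t)$ is positive.

### 3.2 The Regret Decomposition Inequality

The surrogate gradient $\nabla_t$ depends on the random action $x_t$, whereas Lemma 2.3 concerns the mean action. Theorem 2.2 accounts for the resulting bias.

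**Lemma 3.4.** *Let $X=x(\theta+Z)$ and $m=m(\theta)$. Let $\phi$ be convex and $1$-Lipschitz, and let $u\in\mathbb R^d$. Then*

$$
\mathbb E\,\phi(X)-\bar\phi(u)\le\mathbb E\langle\nabla\phi(X),m-u\rangle. \tag{4}
$$

*If $\bar\phi(u)\le0$, then for all $\gamma,\tau\in\mathbb R$, with $b=\mathbf 1\{\phi(X)>\gamma\}$,*

$$
\mathbb E\big[b\,(\phi(X)-\tau)\big]-\beta(\tau)\le\mathbb E\big[b\,\langle\nabla\phi(X),m-u\rangle\big]. \tag{5}
$$

*Proof.* Strassen's theorem (1965) concerns integrable random vectors $X,Y$ with $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for all convex $\psi$. It states that they can be coupled so that $\mathbb E[Y\mid X]=X$. By Theorem 2.2, there is thus a standard Gaussian $Z'$ with $\mathbb E[\sigma Z'\mid X]=X-m$. Convexity gives

$$
\phi(X)-\phi(u+\sigma Z')\le\langle\nabla\phi(X),\,X-\sigma Z'-u\rangle .
$$

Given $X$, the right side has conditional mean $\langle\nabla\phi(X),m-u\rangle$. Taking expectations proves (4).

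For (5), multiply by $b$ before taking expectations, and use

$$
b\,\big(\phi(u+\sigma Z')-\tau\big)\le\big(\phi(u+\sigma Z')-\tau\big)^+.
$$

It remains to show that the right side has mean at most $\beta(\tau)$. Let $B$ be a standard Brownian motion in $\mathbb R^d$. The continuous martingale $\mathbb E[\phi(u+\sigma B_1)\mid B_s]$, $s\in[0,1]$, starts at $\bar\phi(u)\le0$. Its total quadratic variation is at most $\sigma^2$, because $\phi$ is $1$-Lipschitz. By the Dambis–Dubins–Schwarz theorem, its terminal value is $\bar\phi(u)+W_\varsigma$ for a scalar Brownian motion $W$ and a stopping time $\varsigma\le\sigma^2$. Optional stopping for the submartingale $(W_s-\tau)^+$ gives the bound. ∎

Let $\mathbb E_t$ denote expectation conditional on everything fixed before $Z_t$ is drawn. This includes $f_t$, $g_t$, $\eta_t$ and $\mu_{t,j}$. Put $m_t=m(\theta_{t-1}/\eta_t)$. Apply (4) to $f_t$, and apply (5) to $g_t$ with $\gamma=\gamma_j$ and $\tau=\gamma_j-\epsilon_j$. This gives

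$$
\mathbb E_t\Big[f_t(x_t)-\bar f_t(x^\star)+\sum_j\mu_{t,j}\big(v_{t,j}+\epsilon_jb_{t,j}\big)\Big]\le\mathbb E_t\langle\nabla_t,m_t-x^\star\rangle. \tag{6}
$$

The slack terms $\epsilon_jb_{t,j}$ pay for the size of the gradient. By Cauchy–Schwarz and $P(t-1)\le S(t-1)^2$,

$$
\lambda_t^2\le V^2\sum_jP_j(t-1)\alpha_j^2b_{t,j}.
$$

We also have $\Lambda/\eta_t=R/(S(t-1)\sqrt T)$, $S(t-1)\ge1$ and $RV\alpha_j/\sqrt T=\epsilon_j$. Hence

$$
\frac{\Lambda\|\nabla_t\|^2}{2\eta_t}\le\frac{R\,(1+\lambda_t^2)}{S(t-1)\sqrt T}\le\frac R{\sqrt T}+\sum_j\mu_{t,j}\epsilon_jb_{t,j}.
$$

Now sum (6) over $t$ and apply Lemma 2.3, with $\eta_Tw\le R\sqrt T\,S(T)$. All terms are bounded for fixed $T$, and the slack terms cancel. We obtain

$$
\mathbb E\,\mathrm{Regret}_T+\mathbb E\sum_{t,j}\mu_{t,j}v_{t,j}\le R\sqrt T\,\big(1+\mathbb E\,S(T)\big). \tag{7}
$$

To bound the double sum from below, we use the Lyapunov function $\Phi(t)=S(t)+P(t)/S(t)$. It satisfies

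$$
\Phi(t)\le S(t-1)+P(t)/S(t-1).
$$

This is an equality if $S(t)=S(t-1)$. Otherwise $\Phi(t)=2\sqrt{P(t)}$, and it is the AM–GM inequality. Therefore

$$
V\big(\Phi(t)-\Phi(t-1)\big)\le V\,\frac{P(t)-P(t-1)}{S(t-1)}=\sum_j\mu_{t,j}v_{t,j}.
$$

Since $\Phi(0)=2$ and $\Phi(T)\ge S(T)$, inequality (7) becomes

$$
\mathbb E\,\mathrm{Regret}_T+R\sqrt T\;\mathbb E\,S(T)\le5R\sqrt T. \tag{8}
$$

### 3.3 Regret and Violation Bounds

**Regret.** The bound follows from (8) and $S(T)\ge1$.

**Growth of the weights.** Each term of the regret is at least $-D$ for affine costs, and at least $-D-\sigma\sqrt d$ in general. In both cases it is at least $-5R\sqrt\kappa$. So (8) gives

$$
\mathbb E\,S(T)\le5+5\sqrt{\kappa T}\le6.25\sqrt{\kappa T}.
$$

Put $\Xi=\log(3S(T)^2)\ge0$. Using $P_j(T)\le S(T)^2$ and Jensen's inequality,

$$
\sum_t\log(1+\alpha_jv_{t,j})\le\Xi\quad(j=1,2,3),\qquad\mathbb E\,\Xi\le L. \tag{9}
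$$

Below we use $\log(1+z)\ge z-z^2$, which holds for $z\ge-\frac12$.

**SCV and CCV.** For $j=1,2$, (3) gives $-\beta_j\le v_{t,j}\le D$, and so $|v_{t,j}|\le2R\sqrt L$. By (9),

$$
\sum_tv_{t,j}\le\Xi/\alpha_j+4\alpha_jR^2LT=2R\sqrt T\,(\Xi+L).
$$

The right side is nonnegative and has mean at most $4LR\sqrt T$. Also by (3),

$$
g_t(x_t)\le v_{t,1}+2\epsilon,\qquad g_t(x_t)^+\le v_{t,2}+\epsilon+\sigma/\sqrt{2\pi}.
$$

Summing over $t$ proves both bounds, since $\sigma/\sqrt{2\pi}=\sqrt{\pi/8}\,\Lambda$.

**Large violations.** Let $N$ be the number of rounds with $g_t(x_t)>3\rho$. Since $3\rho<7\Lambda\sqrt L$, it suffices to bound $\mathbb EN$. If $3\rho\ge D$, then $N=0$. Otherwise,

$$
y:=\alpha_3\rho=\frac{\rho^2}{2R^2}\le\frac{D^2}{18R^2}\le\frac49 .
$$

By (3), $\alpha_3\beta_3\le y/(120T)$. In a round counted by $N$ we have $\alpha_3v_{t,3}\ge0.99y$, so that round contributes at least $y/2$ to the sum in (9). Every other round contributes at least $-y/(60T)$. Hence $N\le2\Xi/y+\frac1{30}$. Since $y=\sigma^2L/R^2$ and $w\ge\Lambda$,

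$$
\mathbb EN\le\frac{2R^2}{\sigma^2}+\frac1{30}=\frac8{\pi^2}\cdot\frac w\Lambda+\frac1{30}\le\frac w\Lambda .
$$

This proves Theorem 3.3. ∎

## 4 Stability of Structured Decision Sets

The violation in a round is trivially at most $D$. The round-by-round bounds of Theorem 3.3 are therefore useful when $\Lambda\ll D$. This is the case for several standard sets with fast oracles.

**Theorem 4.1 (Polytopes).** *Let $\mathcal K$ be a polytope whose longest edge has Euclidean length $\ell$. Suppose that the endpoints of each edge differ in at most $k$ coordinates. Suppose also that each coordinate ranges over an interval of length at most $\Delta$. Then*

$$
\frac{\ell}{\sqrt{2\pi}}\le\Lambda(\mathcal X)\le\frac{k\Delta}{\sqrt{2\pi}}.
$$

**Theorem 4.2 (Projection matrices).** *Let $1\le r<n$. Let $\mathcal X$ be the set of rank-$r$ orthogonal projections, in the space of real symmetric $n\times n$ matrices with the Frobenius norm. Then $\Lambda(\mathcal X)\le6$.*

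Both theorems are proved in Appendix C. The edges of matroid base polytopes and of the permutahedron are parallel to vectors $e_i-e_j$, so $k=2$ for these sets. Table 1 lists the consequences.

| Decision set | Oracle | Diameter | $\Lambda(\mathcal X)$ |
|---|---|---|---|
| $\{0,1\}^d$ | thresholding | $\sqrt d$ | $=1/\sqrt{2\pi}$ |
| Bases of a rank-$r$ matroid | greedy | up to $\sqrt{2r}$ | $\le\sqrt{2/\pi}$ |
| Permutations of $(1,\dots,n)$ | sorting | $\Theta(n^{3/2})$ | $\le n$ |
| Rank-$r$ projections, $r\le n/2$ | top $r$ eigenvectors | $\sqrt{2r}$ | $\le6$ |

*Table 1: Stability compared with diameter.*

For example, on the spanning trees of any connected graph with $n\ge3$ vertices, we may take $\Lambda=1$ and $w=n\sqrt{2\log n}$. Algorithm 1 then computes one maximum-weight spanning tree per round. For affine costs and constraints, its violation exceeds $7\sqrt{\log(120T)}$ in at most $n\sqrt{2\log n}$ rounds in expectation.

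## 5 Lower Bounds

The first result shows that the linear term in the CCV cannot be avoided.

**Theorem 5.1.** *Let $\mathcal X$ be the vertex set of a polytope with an edge of length $\ell$. There are a constant $C_{\mathcal X}$ and an oblivious random sequence of affine functions satisfying Assumptions 3.1 and 3.2, such that every policy playing in $\mathcal X$ has*

$$
\mathbb E\,\mathrm{CCV}_T\ge\frac\ell4\big(T-C_{\mathcal X}\,\mathbb E\,\mathrm{Regret}_T\big).
$$

Suppose that $\mathcal X\subseteq\{0,1\}^d$ and that its longest edge changes $k$ coordinates. By Theorems 3.3, 4.1 and 5.1, the best long-run violation per round among policies with sublinear regret lies between $\sqrt k/4$ and $k/4$. It is exactly $1/4$ on the cube, so the constant $\sqrt{\pi/8}$ is optimal. On matroid bases, Algorithm 1 is optimal within a factor $\sqrt2$.

Paths and perfect matchings behave differently from spanning trees. A graph made of two disjoint routes has $\ell=D$, and so do the perfect matchings of an even cycle. On these sets, every policy with sublinear regret has $\mathbb E\,\mathrm{CCV}_T=\Omega(DT)$.

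The second result concerns the threshold. It uses $\mathcal X=\{-1,1\}^d$, for which $\Lambda(\mathcal X)=\sqrt{2/\pi}$, and zero costs.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,\frac12)$, and call round $t$ bad if $g_t(x_t)\ge c\sqrt{\delta\log T}$.*

*(a) Let $T\ge T_0(\delta)$ and $d\ge\log T$. There is an oblivious random sequence of $1$-Lipschitz linear constraints, all satisfied by $0\in\mathcal K$, on which every policy has at least $T^{1-\delta}$ bad rounds in expectation.*

*(b) Suppose that some policy runs in time $\mathrm{poly}(d,T)$ and has at most $\mathrm{poly}(d)\,T^{1-2\delta}$ bad rounds in expectation, on every sequence of $1$-Lipschitz linear constraints satisfied by a common point of $\mathcal X$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Thus a small multiple of $\Lambda\sqrt{\log T}$ must be exceeded in polynomially many rounds, while a large multiple need only be exceeded in a bounded number of rounds. The proofs are in Appendix D.

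## 6 Conclusion

On every compact set, the stability of the mean FTPL action determines the worst-case Gaussian scale of a single action, up to a factor $\pi/2$. As a result, FTPL satisfies adversarial constraints round by round, up to a minimax-optimal tolerance, without any projection or rounding step.

We leave one gap open. For $0/1$ sets whose longest edge changes $k$ coordinates, we place $\Lambda$ between constant multiples of $\sqrt k$ and $k$. We do not know whether $\Lambda=O(\sqrt k)$ always holds. If it does, the long-run CCV of Algorithm 1 is optimal up to a constant on every $0/1$ set.

# Appendix

## A Related Work

**Constrained OCO.** The projection-free policies of Garber and Kretzu (2024) and Wang et al. (2025) play fractional points, as does the OCG policy of Sarkar et al. (2026). Weibel et al. (2026) prove an $\Omega(T^{3/4})$ regret lower bound for one oracle call per round. Their dimension grows with $T$, so their bound is consistent with our $O(R\sqrt T)$.

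The decomposition in Section 3.2 follows the scheme of Sinha and Vaze (2024). Yu et al. (2026) extended that scheme, using projections, to constraints that hold only in expectation. Like them, we offset the learner's error inside the dual update. Our Lyapunov function comes from pathwise Doob inequalities (Acciaio et al., 2013). The count of large violations uses the margin argument familiar from the perceptron.

| Policy | Plays in | Work per round | Regret | Violation |
|---|---|---|---|---|
| Sinha and Vaze (2024) | $\mathcal K$ | projection | $O(\sqrt T)$ | CCV $\tilde O(\sqrt T)$ |
| The same, followed by swap rounding | matroid bases | projection and rounding | $O(\sqrt T)$ | above $O(\sqrt{\log T})$ in $\tilde O(\sqrt T)$ rounds |
| OCG of Sarkar et al. (2026) | $\mathcal K$ | one oracle call | $\tilde O(T^{3/4})$ | CCV $\tilde O(T^{3/4})$ |
| FTPL of Sarkar et al. (2026) | any compact $\mathcal X$ | one oracle call | $O(T^{3/4})$ | SCV $O(T^{3/4})$ |
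| **Algorithm 1** | any compact $\mathcal X$ | one oracle call | $O(\sqrt T)$ | SCV $\tilde O(\sqrt T)$; above $O(\Lambda\sqrt{\log T})$ in at most $w/\Lambda$ rounds |

*Table 2: Guarantees for affine costs and constraints. The second row combines Sinha and Vaze (2024) with Chekuri et al. (2010).*

**Perturbed leaders.** FTPL for structured problems goes back to Kalai and Vempala (2005). Abernethy et al. (2016), Cohen and Hazan (2015), Negrea et al. (2026) and, for matrices, Jiang et al. (2026) bound the Hessian $H$ in order to bound regret. Orabona et al. (2014) prove concentration of the perturbed maximum *value*. We know of no earlier result that derives Gaussian domination of the *maximizer* from a bound on $H$.

**Rounding and convex order.** Swap rounding gives Chernoff bounds on matroids (Chekuri et al., 2010). Ercan (2026) constructs Gaussian-dominated roundings for the integer lattice and for integral base polyhedra. These are purpose-built procedures for particular sets, whereas Theorem 2.2 concerns the raw oracle output on any set. Alimohammadi et al. (2021) relate short edges of $0/1$ polytopes to weak correlations.

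Van Handel (2025) shows that sub-Gaussian vectors are dominated in convex order by a multiple of a Gaussian. For the perturbed leader, sub-Gaussianity is part of what has to be proved. Domination for *Lipschitz* gradients of convex functions is known from Hargé (2004) and Gozlan and Juillet (2020). Our proof uses the Bass martingale (see Backhoff-Veraguas et al., 2020) and the maximal-covariance view of convex order (Wiesel and Zhang, 2023).

**Other tools.** The proof of Theorem 4.2 uses Wegner's spectral averaging; see Aizenman et al. (2017) for related estimates. The reduction in Theorem 5.2(b) is modelled on Charikar et al. (2011).

## B Proofs for the Gaussian Perturbed Leader

### B.1 Proof of Theorem 2.2

Write $\Lambda=\Lambda(\mathcal X)$ and $m=m(\theta)$.

**The martingale.** Let $B$ be a standard Brownian motion in $\mathbb R^d$. Put $X=x(\theta+B_1)$ and $M_t=\mathbb E[X\mid B_t]$. This is a bounded continuous martingale with $M_0=m$ and $M_1=X$. Scaling an objective by a positive number does not change its maximizer. So for $t<1$,

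$$
M_t=m\Big(\frac{\theta+B_t}{\sqrt{1-t}}\Big),\qquad dM_t=H_t\,dB_t,\qquad H_t:=\frac1{\sqrt{1-t}}\,H\Big(\frac{\theta+B_t}{\sqrt{1-t}}\Big).
$$

The matrix $H_t$ is positive semidefinite, with norm at most $\Lambda/\sqrt{1-t}$. Therefore

$$
H_t^2\preceq\frac{\Lambda}{\sqrt{1-t}}\,H_t. \tag{10}
$$

Bounding both factors of $H_t^2$ by their norm would give a divergent integral at $t=1$. We will remove the second factor by integration by parts instead.

**Reduction to a covariance bound.** Every finite convex function is an increasing limit of maxima of finitely many affine functions. So we may assume that

$$
\phi(x)=\max_{j\le J}\big(\langle y_j,x\rangle-r_j\big).
$$

Let $I$ be the first index that attains the maximum at $X$, and let $p_j=\mathbb P(I=j)$. We discard the indices with $p_j=0$. This leaves $\phi(X)$ unchanged almost surely and can only lower $\phi$. Put $\bar y=\sum_jp_jy_j$ and

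$$
C=\sup\mathbb E\langle y_{I'},Z'\rangle\ge0,
$$

where the supremum is over all couplings of an index $I'\sim p$ with a standard Gaussian $Z'$.

For each such coupling, $\phi(m+\sigma Z')\ge\langle y_{I'},m+\sigma Z'\rangle-r_{I'}$. Hence

$$
\mathbb E\phi(m+\sigma Z)\ge\langle\bar y,m\rangle+\sigma C-\sum_jp_jr_j .
$$

On the other hand, $\mathbb E\phi(X)=\mathbb E\langle y_I,X\rangle-\sum_jp_jr_j$. It therefore suffices to prove

$$
\mathbb E\langle y_I,X\rangle\le\langle\bar y,m\rangle+\tfrac\pi2\Lambda C. \tag{11}
$$

**The interpolating function.** Fix $\delta>0$. For $c\in\mathbb R^J$, define

$$
\phi_c(x)=\delta\log\sum_je^{(\langle y_j,x\rangle-c_j)/\delta}+\sum_jp_jc_j,\qquad
U(t,c)=\mathbb E\phi_c(M_t),\qquad u(t)=\min_cU(t,c).
$$

The minimum is attained. Indeed, $U(t,\cdot)$ is unchanged when a constant is added to all the $c_j$, and it is coercive on $\{\min_jc_j=0\}$ because every $p_j$ is positive. The functions $\phi_c$ share a Lipschitz constant, so $u$ is continuous on $[0,1]$.

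Taking $c_j=\langle y_j,m\rangle$ bounds $u(0)$ from above. The inequality $\phi_c(X)\ge\langle y_I,X\rangle-c_I+\sum_jp_jc_j$ bounds $u(1)$ from below. We get

$$
u(0)\le\langle\bar y,m\rangle+\delta\log J,\qquad u(1)\ge\mathbb E\langle y_I,X\rangle. \tag{12}
$$

**The derivative.** Fix $t\in(0,1)$, and let $c$ minimize $U(t,\cdot)$. Write $\nabla\phi_c(x)=\sum_jq_j(x)y_j$, where the $q_j(x)$ are the softmax weights. The first-order condition in $c$ says that $\mathbb E\,q_j(M_t)=p_j$. So drawing $I'$ from $q(M_t)$ couples an index of law $p$ with the standard Gaussian $B_t/\sqrt t$. By the definition of $C$,

$$
\mathbb E\langle\nabla\phi_c(M_t),B_t\rangle\le C\sqrt t. \tag{13}
$$

Keep $c$ fixed. By Itô's formula, (10) and $\nabla^2\phi_c\succeq0$,

$$
\partial_tU(t,c)=\tfrac12\,\mathbb E\operatorname{tr}\big(\nabla^2\phi_c(M_t)H_t^2\big)\le\frac{\Lambda}{2\sqrt{1-t}}\,\mathbb E\operatorname{tr}\big(\nabla^2\phi_c(M_t)H_t\big).
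$$

The last trace is the divergence, at $z=B_t$, of the vector field

$$
z\mapsto\nabla\phi_c\Big(m\Big(\frac{\theta+z}{\sqrt{1-t}}\Big)\Big).
$$

This field and its derivative are bounded. Gaussian integration by parts shows that the expected divergence equals $t^{-1}\mathbb E\langle\nabla\phi_c(M_t),B_t\rangle$. With (13), we obtain

$$
\partial_tU(t,c)\le\frac{\Lambda C}{2\sqrt{t(1-t)}}=\Lambda C\,\frac{d}{dt}\arcsin\sqrt t .
$$

We have $u(s)\le U(s,c)$ for all $s$, with equality at $s=t$. So the continuous function $u(t)-\Lambda C\arcsin\sqrt t$ has nonpositive upper right Dini derivative at every point of $(0,1)$. It is therefore non-increasing, and

$$
u(1)\le u(0)+\tfrac\pi2\Lambda C.
$$

Combining this with (12) and letting $\delta\to0$ proves (11), and hence (2).

**The converse.** Suppose that (2) holds with scale $\sigma$, and let $a$ be a unit vector. Taking $\phi(x)=\langle a,x-m\rangle^2$ gives $\operatorname{Var}\langle a,X\rangle\le\sigma^2$. By (1) and Cauchy–Schwarz,

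$$
a^\top H(\theta)a=\mathbb E\big[\langle a,X-m\rangle\langle a,B_1\rangle\big]\le\sigma .
$$

Thus $\Lambda\le\sigma$.

For $\mathcal X=\{-1,1\}$, we have $m(\theta)=2\mathbb P(\zeta\le\theta)-1$, so $\Lambda=\sqrt{2/\pi}$. Taking $\theta=0$ and $\phi(x)=|x|$ in (2) gives $1\le\sigma\sqrt{2/\pi}$, which is $\sigma\ge\frac\pi2\Lambda$. ∎

### B.2 Proof of Lemma 2.1

Let $a_0=\min_{x\in\mathcal X}\langle a,x\rangle$. By (1),

$$
a^\top H(\theta)a=\mathbb E\big[(\langle a,x(\theta+Z)\rangle-a_0)\langle a,Z\rangle\big]\le\Delta\,\mathbb E\zeta^+=\Delta/\sqrt{2\pi}.
$$

In particular, $\Lambda(\mathcal X)\le D/\sqrt{2\pi}$. If $u,v\in\mathcal X$ are at distance $D$, then

$$
w(\mathcal X)\ge\mathbb E\max\{\langle Z,u\rangle,\langle Z,v\rangle\}=D/\sqrt{2\pi}.
$$

Finally, let $a=(u-v)/D$. Jensen's inequality gives $h\le\Psi$. So for every $s>0$,

$$
sD\le h(sa)+h(-sa)\le\Psi(sa)+\Psi(-sa)\le2w(\mathcal X)+\Lambda(\mathcal X)s^2 .
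$$

Optimizing over $s$ gives $D^2\le8\Lambda(\mathcal X)w(\mathcal X)$. ∎

### B.3 Proof of Lemma 2.3

Let $\Psi_\eta(\theta)=\mathbb Eh(\theta+\eta Z)=\eta\Psi(\theta/\eta)$. This function is $\Lambda(\mathcal X)/\eta$-smooth, so

$$
\Psi_{\eta_t}(\theta_t)\le\Psi_{\eta_t}(\theta_{t-1})-\langle\nabla_t,m_t\rangle+\frac{\Lambda(\mathcal X)\|\nabla_t\|^2}{2\eta_t}.
$$

Subadditivity of $h$ gives $\Psi_{\eta_{t+1}}\le\Psi_{\eta_t}+(\eta_{t+1}-\eta_t)w(\mathcal X)$. Now sum over $t$, using $\Psi_{\eta_1}(0)=\eta_1w(\mathcal X)$ and $\Psi_{\eta_T}(\theta_T)\ge\langle\theta_T,u\rangle$. ∎

## C Proofs for Structured Decision Sets

### C.1 Proof of Theorem 4.1

For a vertex $u$ of $\mathcal K$, let $C_u$ be the cone of objectives maximized at $u$. Its facets correspond to the edges $\{u,v\}$, and the facet for $\{u,v\}$ has outer normal $(v-u)/\|v-u\|$. Let $A_{uv}=A_{vu}\ge0$ be the integral of the density of $\theta+Z$ over that facet. The divergence theorem gives

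$$
\mathbb E\big[Z\,\mathbf 1\{\theta+Z\in C_u\}\big]=\sum_{v\sim u}A_{uv}\frac{u-v}{\|u-v\|}.
$$

Substitute this into (1) and pair the two endpoints of each edge. This gives

$$
H(\theta)=\sum_{\text{edges }\{u,v\}}\frac{A_{uv}}{\|u-v\|}\,(u-v)(u-v)^\top .
$$

If $z$ has at most $k$ nonzero entries, then $\langle a,z\rangle^2\le k\sum_ia_i^2z_i^2$. Hence

$$
a^\top H(\theta)a\le k\sum_ia_i^2H_{ii}(\theta).
$$

Lemma 2.1 gives $H_{ii}(\theta)\le\Delta/\sqrt{2\pi}$, which proves the upper bound.

For the lower bound, let $[u,v]$ be an edge of length $\ell$, and let $c$ be an objective maximized exactly on it. Put $a=(u-v)/\ell$. As $s\to\infty$, the point $x(sc+Z)$ converges almost surely to $u$ or to $v$, according to the sign of $\langle a,Z\rangle$. By dominated convergence, $a^\top H(sc)a\to\ell\,\mathbb E\zeta^+=\ell/\sqrt{2\pi}$. ∎

### C.2 Proof of Theorem 4.2

In this space, $Z$ has independent Gaussian entries on and above the diagonal. The diagonal entries have variance $1$, and the others have variance $\frac12$. The law of $Z$ is invariant under orthogonal conjugation.

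Let $M=\theta+Z$ have eigenvalues $\lambda_1>\dots>\lambda_n$ and unit eigenvectors $u_1,\dots,u_n$. Then $x(M)=\sum_{p\le r}u_pu_p^\top$.

**Reduction to a gap estimate.** Fix a symmetric matrix $A$. The symmetric matrices with a repeated eigenvalue form a set of codimension two, so almost every line $\{M+sA\}$ avoids them. First-order perturbation theory gives

$$
\frac d{ds}\langle A,x(M+sA)\rangle\Big|_{s=0}=2\sum_{p\le r<q}\frac{(u_p^\top Au_q)^2}{\lambda_p-\lambda_q}\le2\operatorname{tr}(A^2W),\qquad
W:=\sum_{p\le r}\frac{u_pu_p^\top}{\lambda_p-\lambda_{r+1}} .
$$

We will show that $\mathbb EW\preceq3I$ for every $\theta$. Integrating along the line and applying Tonelli's theorem then gives

$$
\langle A,m(\theta+sA)-m(\theta)\rangle\le6s\|A\|_F^2\qquad(s>0),
$$

and hence $\Lambda(\mathcal X)\le6$. By orthogonal invariance, it suffices to prove $\mathbb EW_{11}\le3$ for every $\theta$.

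**Bounding $W_{11}$.** Write

$$
M=\begin{pmatrix}z&b^\top\\ b&M'\end{pmatrix},
$$

where $z$, $b$ and $M'$ are independent. Let $\nu$ be the $r$-th largest eigenvalue of $M'$, with unit eigenvector $y$. Put $\xi=\langle b,y\rangle$ and $\tilde y=(0,y)$. Given $M'$, the variable $\xi$ is Gaussian with variance $\frac12$, so its density is at most $1/\sqrt\pi$.

Cauchy interlacing gives $\lambda_r\ge\nu\ge\lambda_{r+1}$. So for $p\le r$, the number $\delta_p=\lambda_p-\nu$ satisfies $0\le\delta_p\le\lambda_p-\lambda_{r+1}$. We split the sum

$$
W_{11}=\sum_{p\le r}\frac{u_p(1)^2}{\lambda_p-\lambda_{r+1}}
$$

into three groups of terms.

1. *Terms with $\delta_p\ge1$.* These contribute at most $\sum_pu_p(1)^2\le1$.

2. *Terms with $\delta_p\le\xi^2$.* We have $(M-\nu I)\tilde y=\xi e_1$, so $\xi u_p(1)=\delta_p\langle u_p,\tilde y\rangle$. Each such term is therefore at most $(\delta_p/\xi^2)\langle u_p,\tilde y\rangle^2\le\langle u_p,\tilde y\rangle^2$. Together they contribute at most $1$.

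3. *Terms with $\xi^2<\delta_p<1$.* Condition on $(b,M')$ and vary $z$, whose density is at most $1/\sqrt{2\pi}$. Each $\lambda_p$ is a non-decreasing Lipschitz function of $z$, with derivative $u_p(1)^2$ almost everywhere. By interlacing, the ranges of the different $\lambda_p$ have disjoint interiors. Changing variables from $z$ to $\delta_p$ in each term bounds the conditional expectation of the whole group by

$$
\frac1{\sqrt{2\pi}}\int_{\min\{\xi^2,1\}}^1\frac{d\delta}{\delta}=\frac{\log^+(1/\xi^2)}{\sqrt{2\pi}} .
$$

Finally,

$$
\mathbb E\log^+(1/\xi^2)\le\frac1{\sqrt\pi}\int_{-1}^1\log(1/s^2)\,ds=\frac4{\sqrt\pi}.
$$

Hence $\mathbb EW_{11}\le2+2\sqrt2/\pi<3$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

Let $[u,v]$ be the edge. Put $x^\star=(u+v)/2$ and $a=(u-v)/\ell$. Choose an objective $c$ with $\|c\|\le1$ that is maximized exactly on this edge. With independent uniform signs $\xi_t$, set

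$$
f_t(x)=-\langle c,x\rangle,\qquad g_t(x)=\xi_t\langle a,x-x^\star\rangle .
$$

The vertices $u$ and $v$ incur zero regret. There is a constant $C_{\mathcal X}$ such that every other vertex incurs regret at least $1/C_{\mathcal X}$. So the policy plays $u$ or $v$ in at least $T-C_{\mathcal X}\,\mathbb E\,\mathrm{Regret}_T$ rounds in expectation. Since $\xi_t$ is independent of $x_t$, each such round has expected violation $\frac12\cdot\frac\ell2$. ∎

### D.2 Proof of Theorem 5.2

**Lemma D.1.** *Let $y\in\mathbb Z^n$ have at least $s$ nonzero entries, and let $q$ be an integer with $1\le q\le s$. For a uniform $\xi\in\{-1,1\}^n$,*

$$
\mathbb P\big(\langle\xi,y\rangle\ge\sqrt{qs/8}\big)\ge11^{-q}.
$$

*Proof.* Split the nonzero entries into $q$ blocks, each of size at least $s/(2q)$. The signed sum $Y$ over a block is symmetric and satisfies $\mathbb EY^2\ge s/(2q)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

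$$
\mathbb P\Big(Y\ge\tfrac12\sqrt{s/(2q)}\Big)\ge\tfrac3{32}>\tfrac1{11}.
$$

The blocks are independent, so the claim follows. ∎

Take $q=\lfloor\delta\log T/\log11\rfloor$, so that $11^{-q}\ge T^{-\delta}$. For $T\ge T_0(\delta)$, we have $q\ge\frac13\delta\log T\ge1$. Below, the $\xi_t$ are independent uniform sign vectors.

**Part (a).** Let $g_t(x)=\langle\xi_t,x\rangle/\sqrt d$. Apply Lemma D.1 to $y=x_t$ with $s=d$. In each round, the violation is at least $\sqrt{q/8}$ with probability at least $T^{-\delta}$. This proves (a) for any $c\le1/5$.

**Part (b).** We use the hardness of bounded-occurrence 2-2 Set Splitting (Guruswami, 2004; see also Charikar et al., 2011, and Spielman and Zhang, 2022). It states that there are constants $B$ and $c_0>0$ with the following property. Given $A\in\{0,1\}^{n\times d}$ with four ones per row and between $1$ and $B$ ones per column, it is NP-hard to distinguish these two cases:

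- **Yes:** $Ax=0$ for some $x\in\{-1,1\}^d$.
- **No:** $Ax$ has at least $c_0n$ nonzero entries for every $x\in\{-1,1\}^d$.

Run the supposed policy on the constraints

$$
g_t(x)=\frac{\langle\xi_t,Ax\rangle}{\lceil\sqrt{4Bn}\,\rceil}.
$$

They are $1$-Lipschitz because $\|A\|_{\rm op}^2\le4B$. Take $T=d^C$, with the constant $C$ so large that the promised bound is at most $T^{1-\delta}/8$. Answer Yes if and only if the policy finishes within its time bound and has fewer than $T^{1-\delta}/2$ bad rounds.

In the Yes case, a point of $\mathcal X$ satisfies every constraint. By Markov's inequality, we answer Yes with probability at least $3/4$.

In the No case, $n\ge d/4$ and $q=O(\log d)$, so $q\le c_0n$ for large $d$. Apply Lemma D.1 to $y=Ax_t$. Conditionally on the past, the violation is at least $\sqrt{c_0q/(128B)}$ with probability at least $T^{-\delta}$. Such a round is bad if $c\le\sqrt{c_0/(384B)}$. The number of bad rounds therefore stochastically dominates a $\mathrm{Binomial}(T,T^{-\delta})$ variable, and we answer No with probability tending to one.

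This is a bounded-error polynomial-time algorithm for an NP-hard problem, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
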